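# A Short Proof of Local Convergence for the Kou–Li–Wang Class of Equation Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharma, Argyros, Parhi and Sunanda proved a local convergence theorem for a one-parameter class of two-step solvers in Banach spaces. It assumes that the first derivative is invertible at the solution and satisfies \(\omega\)-continuity and boundedness conditions. We give a short proof of this theorem, with the same convergence radius, error bounds and uniqueness region. Both error bounds and the uniqueness statement are cases of one mean value inequality for the map \(x\mapsto x-PF(x)\), where the linear operator \(P\) is held fixed. Changing one line of the proof gives a variant without the boundedness condition.

**Keywords:** Banach space; local convergence; Jarratt-type method; \(\omega\)-continuity; mean value inequality

## 1. Introduction

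We are concerned with computing a solution \(\alpha^*\) of

\[
F(s)=0, \tag{1}
\]

where \(X\) and \(Y\) are Banach spaces, \(\mathcal O\subseteq X\) is open and convex, and \(F:\mathcal O\to Y\) is Fréchet differentiable. Kou, Li and Wang [1] introduced the class

\[
\begin{aligned}
t_n&=s_n-\tfrac23F'(s_n)^{-1}F(s_n),\\
s_{n+1}&=s_n-\left(I-\tfrac34A_nB_n\right)F'(s_n)^{-1}F(s_n),
\end{aligned} \tag{2}
\]

in which \(B_n=F'(s_n)^{-1}[F'(t_n)-F'(s_n)]\), \(A_n=I-\frac34\theta B_n\) and \(\theta\in\mathbb R\). At a simple root of a sufficiently smooth scalar function its order is at least three, and at least four when \(\theta=2\).

Argyros and George [2,3] obtained convergence balls for inverse-free Jarratt-type methods under Hölder conditions on \(F'\). Sharma, Argyros, Parhi and Sunanda [4, Theorem 1] treated the whole class (2) under \(\omega\)-continuity. Theirs is the only proof of that theorem known to us. It splits the error of each substep into a Newton error and a correction, bounds the two parts by separate integral formulas, and recombines them. Uniqueness is a further argument, in which an averaged derivative is constructed and shown to be invertible. The general theory of inexact Newton-like methods in \(\mathbb R^n\) by Ferreira and Gonçalves [5] also proceeds through separate lemmas for the linearization error, the Newton step and their combination.

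Our proof starts from the observation that both substeps of (2) have the form

\[
s-PF(s) \tag{3}
\]

with \(P\) linear, and that a zero of \(F\) is left fixed by (3) for every \(P\). Although \(P\) depends on the current iterate, it can be held constant while the argument of \(F\) moves from \(\alpha^*\) to that iterate. The three assertions of the theorem then come from one inequality:

| Choice of \(P\) | Assertion obtained |
|---|---|
| \(\frac23F'(s_n)^{-1}\) | error bound for \(t_n\) |
| \((I-\frac34A_nB_n)F'(s_n)^{-1}\) | error bound for \(s_{n+1}\) |
| \(F'(\alpha^*)^{-1}\) | uniqueness of \(\alpha^*\) |

A single computation covers the first two rows. We need no formula for the Newton error, no estimate of \(F(s_n)\) or of the Newton step, no averaged derivative, and no vector- or operator-valued integral.

The ingredients are classical. Maps of the form (3) with constant \(P\) define the parallel-chord method [6], and Cătinaş [7] estimates an attraction ball from the derivative of a fixed-point map. Proving uniqueness through \(s-F'(\alpha^*)^{-1}F(s)\) is a device from the theory of Newton's method; see Wang [8]. Our contribution is to reduce the whole theorem of [4], with its constants, to this one estimate. We do not revisit the order of convergence or the dynamical part of [4].

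Section 2 states and proves the theorem. Section 3 gives the variant without the boundedness condition, and Section 4 computes the radii in an example.

## 2. Local Convergence Analysis of the Class

We write \(\mathcal B(c,\rho)\) and \(\overline{\mathcal B}(c,\rho)\) for open and closed balls in \(X\), and \(\mathcal L(Y,X)\) for the bounded linear operators from \(Y\) to \(X\).

Let \(\omega_0\), \(\omega\) and \(V\) be nonnegative, continuous, non-decreasing functions with \(\omega_0(0)=\omega(0)=0\) and \(V(0)<3\). The function \(\omega_0\) is defined on \([0,\infty)\), and the equation \(\omega_0(y)=1\) is assumed to have a least positive root \(D_0\). The functions \(\omega\) and \(V\) are defined on \([0,D_0)\) or on longer intervals. For \(0\le y<D_0\) and \(e\ge0\), put

\[
J(y,e)=\frac{1}{1-\omega_0(y)}\int_0^1\big[\omega((1-\tau)y)+e\,V(\tau y)\big]\,d\tau. \tag{4}
\]

The two error functions of [4] are values of \(J\):

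\[
\begin{gathered}
J_1(y)=J\left(y,\tfrac13\right),\qquad
b(y)=\frac{\omega\big((1+J_1(y))y\big)}{1-\omega_0(y)},\\
J_2(y)=J\Big(y,\ \tfrac34b(y)\big(1+\tfrac34|\theta|\,b(y)\big)\Big).
\end{gathered} \tag{5}
\]

All these functions are continuous and non-decreasing in each variable. Call \(R\in(0,D_0]\) *admissible* if \(J_1\) and \(J_2\) are defined on \([0,R)\) and

\[
J_1(y)<1,\qquad J_2(y)<1\qquad(0\le y<R). \tag{6}
\]

Since \(J_1(0)=V(0)/3<1\) and \(J_2(0)=0\), admissible radii exist. In particular, the radius \(\min\{D_1,D_2\}\) of [4] is admissible, where \(D_i\) is the least positive root of \(J_i(y)=1\).

With \(\mathcal O_0=\mathcal O\cap\mathcal B(\alpha^*,D_0)\), the conditions on \(F\) and \(\alpha^*\in\mathcal O\) are

\[
F(\alpha^*)=0,\qquad F'(\alpha^*)^{-1}\in\mathcal L(Y,X), \tag{7}
\]

\[
\|F'(\alpha^*)^{-1}(F'(s)-F'(\alpha^*))\|\le\omega_0(\|s-\alpha^*\|)\qquad(s\in\mathcal O), \tag{8}
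\]

\[
\|F'(\alpha^*)^{-1}(F'(s)-F'(t))\|\le\omega(\|s-t\|)\qquad(s,t\in\mathcal O_0), \tag{9}
\]

\[
\|F'(\alpha^*)^{-1}F'(s)\|\le V(\|s-\alpha^*\|)\qquad(s\in\mathcal O_0). \tag{10}
\]

Condition (9) is required only when \(\|s-t\|\) lies in the domain of \(\omega\).

We use the mean value inequality in the following form, and include its standard proof.

**Lemma 1.** *Let \(\alpha^*,s\in\mathcal O\) with \(F(\alpha^*)=0\), and put \(x_\tau=\alpha^*+\tau(s-\alpha^*)\). Let \(P\in\mathcal L(Y,X)\), and let \(g\) be a continuous function with \(\|I-PF'(x_\tau)\|\le g(\tau)\) for \(0\le\tau\le1\). Then*

\[
\|s-PF(s)-\alpha^*\|\le\|s-\alpha^*\|\int_0^1g(\tau)\,d\tau. \tag{11}
\]

**Proof.** For any real-linear functional \(\ell\) on \(X\) with \(\|\ell\|\le1\), the function

\[
\tau\mapsto\ell\big(x_\tau-PF(x_\tau)-\alpha^*\big)-\|s-\alpha^*\|\int_0^\tau g(\sigma)\,d\sigma
\]

vanishes at \(0\) and has nonpositive derivative. It is therefore nonpositive at \(1\). Taking the supremum over \(\ell\) gives (11). □

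We can now prove the theorem of [4].

**Theorem 1.** *Assume (7)–(10), and let \(R\) be admissible with \(\mathcal B(\alpha^*,R)\subseteq\mathcal O\). For every \(s_0\in\mathcal B(\alpha^*,R)\), the points \(t_n\) and \(s_n\) of (2) are well defined and lie in \(\mathcal B(\alpha^*,R)\), and \(s_n\to\alpha^*\). For all \(n\ge0\),*

\[
\|t_n-\alpha^*\|\le J_1(\|s_n-\alpha^*\|)\,\|s_n-\alpha^*\|\le\|s_n-\alpha^*\|<R, \tag{12}
\]

\[
\|s_{n+1}-\alpha^*\|\le J_2(\|s_n-\alpha^*\|)\,\|s_n-\alpha^*\|\le\|s_n-\alpha^*\|<R, \tag{13}
\]

*and the middle inequalities are strict unless \(s_n=\alpha^*\). If \(D_3>0\) satisfies*

\[
\int_0^1\omega_0(\tau D_3)\,d\tau<1, \tag{14}
\]

*then \(\alpha^*\) is the only solution of (1) in \(\mathcal O\cap\overline{\mathcal B}(\alpha^*,D_3)\).*

**Proof.** Replacing \(F\) by \(F'(\alpha^*)^{-1}F\) preserves the zeros, the iterates and the hypotheses. We may thus assume \(Y=X\) and \(F'(\alpha^*)=I\).

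Suppose \(s=s_n\) satisfies \(y=\|s-\alpha^*\|<R\). By (8), \(\|I-F'(s)\|\le\omega_0(y)<1\). The Neumann series therefore gives an inverse \(\Gamma=F'(s)^{-1}\) with \(\|\Gamma\|\le1/(1-\omega_0(y))\). For any \(E\in\mathcal L(X,X)\), and with \(x_\tau\) as in Lemma 1,

\[
I-(I-E)\Gamma F'(x_\tau)=\Gamma\big(F'(s)-F'(x_\tau)\big)+E\,\Gamma F'(x_\tau). \tag{15}
\]

By (9) and (10), the norm of (15) is at most \([\omega((1-\tau)y)+\|E\|V(\tau y)]/(1-\omega_0(y))\). Lemma 1 with \(P=(I-E)\Gamma\) now yields

\[
\|s-(I-E)\Gamma F(s)-\alpha^*\|\le J(y,\|E\|)\,y. \tag{16}
\]

Take \(E=\frac13I\). Then (16) and (6) give (12). Hence \(t_n\in\mathcal O_0\) and \(\|t_n-s\|\le(1+J_1(y))y\), so \(B_n\) is defined and \(\|B_n\|\le b(y)\) by (9).

Take \(E=\frac34A_nB_n\), whose norm is at most \(\frac34b(y)(1+\frac34|\theta|b(y))\). Then (16) and (6) give (13). In both cases, (6) makes the middle inequality strict when \(y>0\).

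By induction, all iterates are defined and \(\|s_n-\alpha^*\|\) is non-increasing. Since \(J_2\) is non-decreasing, (13) gives \(\|s_n-\alpha^*\|\le q^n\|s_0-\alpha^*\|\to0\), where \(q=J_2(\|s_0-\alpha^*\|)<1\).

Finally, let \(c\in\mathcal O\cap\overline{\mathcal B}(\alpha^*,D_3)\) be a zero of \(F\). By (8), Lemma 1 applies with \(s=c\), \(P=I\) and \(g(\tau)=\omega_0(\tau D_3)\). It gives

\[
\|c-\alpha^*\|\le\|c-\alpha^*\|\int_0^1\omega_0(\tau D_3)\,d\tau,
\]

and (14) forces \(c=\alpha^*\). □

**Remark 1.** The following details are needed to compare our statement with [4].

(i) In the text of [4] available to us, the coefficient of \(V\) in \(J_1\) is rendered inconsistently. The first substep dictates \(\frac13=1-\frac23\). No smaller value is possible, as \(F(s)=s\) with \(V=1\) shows when \(y\to0\). Section 4 checks (4) and (5) against radii tabulated in [4].

(ii) The parameter must enter \(J_2\) as \(|\theta|\), since otherwise \(J_2\) could be negative.

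(iii) The inequalities written as strict in [4] necessarily exclude the case \(s_n=\alpha^*\). The restriction \(D_3\ge R\) made there is not needed.

## 3. Convergence without the Boundedness Condition

Condition (10) was used only to bound the last term of (15), and regrouping that identity avoids it. Put

\[
\nu(y)=\frac{\int_0^1\omega(\tau y)\,d\tau}{1-\omega_0(y)},\qquad K(y,e)=e+(1+e)\,\nu(y). \tag{17}
\]

Define \(K_1\), \(K_2\) and admissibility by (5) and (6), with \(K\) in place of \(J\) throughout, including in \(b\). Admissible radii exist because \(K_1(0)=\frac13\) and \(K_2(0)=0\). The bound \(K\) has the shape of the zero-residual case of [5, Lemma 13], where the weight \(I-E\) is assumed invertible.

**Corollary 1.** *Theorem 1 holds without condition (10) if \(J_1,J_2\) are replaced by \(K_1,K_2\) and \(R\) is admissible for these functions.*

**Proof.** The operator in (15) also equals \(E+(I-E)\Gamma(F'(s)-F'(x_\tau))\). By (9) and Lemma 1, inequality (16) holds with \(K\) in place of \(J\). Since \(K\) is non-decreasing in each variable, the rest of the proof is unchanged. □

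**Remark 2.** Suppose that \(X\ne\{0\}\) and (10) holds. Then \(V\ge V(0)\ge1\), and

\[
J(y,e)-K(y,e)=\frac{e}{1-\omega_0(y)}\left[\int_0^1V(\tau y)\,d\tau-1+\omega_0(y)-\int_0^1\omega(\tau y)\,d\tau\right].
\]

Thus \(K\le J\) whenever \(\int_0^1\omega(\tau y)\,d\tau\le\omega_0(y)\) on \([0,D_0)\). In that case \(K_i\le J_i\) for \(i=1,2\), so every radius admissible for Theorem 1 is admissible for Corollary 1. The functions \(\omega_0\) and \(\omega\) in all three examples of [4] satisfy this inequality.

## 4. Numerical Example

**Example 1.** For \(L>0\), let \(F(s)=s+\frac L2s|s|\) on \(\mathcal O=\mathbb R\), with \(\alpha^*=0\). Here \(F'(s)=1+L|s|\), so \(F\) has no second derivative at the solution. Conditions (7)–(10) hold with \(\omega_0(y)=\omega(y)=Ly\), \(D_0=1/L\) and \(V=2\).

Put \(x=Ly\) and take \(\theta=0\). Then \(J(y,e)=(x/2+2e)/(1-x)\). The equation \(J_1=1\) gives \(x=2/9\), and \(J_2=1\) reduces to

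\[
6x^3-19x^2+24x-4=0,
\]

whose only real root is \(x\approx0.1948834\). Example 1 of [4] uses the same \(\omega_0\), \(\omega\) and \(V\), with \(L=0.269812\). For this \(L\) we recover the values \(D_1\approx0.823619\) and \(D_2\approx0.722293\) that appear in its Table 1.

For Corollary 1 we have

\[
\nu=\frac{x}{2(1-x)},\qquad K_1=\frac{1+4\nu}{3},\qquad K_2=\nu+2\nu(1+\nu)^2.
\]

At \(x=12/37\) we get \(\nu=0.24\), \(K_1=49/75<1\) and \(K_2=0.978048<1\). Hence \(R=12/(37L)\) is admissible for Corollary 1. For \(L=0.269812\) this radius is about \(1.202\), compared with \(0.722\) from Theorem 1.
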